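\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Coreset Growth in Triangulation under Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coreset algorithm of Zhang and Chin solves $\ell_\infty$ triangulation by repeatedly adding the view with the largest reprojection error to a working set. In their experiments it usually reached the exact optimum within ten iterations, whatever the number of views $N$, although their guarantee for exact convergence is $N$ iterations. We ask whether the count really stays bounded under random noise, and we determine its order of growth. We assume a bounded search region, cameras with bounded magnifications and depth ratios, and sufficient parallax. For cameras drawn independently from a regular distribution, such as a uniform distribution along a segment or circle, the expected count is $\Theta(\log^* N)$ under isotropic Gaussian noise, where $\log^*$ is the iterated logarithm. Under noise uniform on a disc it is $\Theta(\log\log N)$. In these two settings, a certified $(1+\epsilon)$-approximation needs only $O(\log^*(1/\epsilon))$ and $O(\log\log(1/\epsilon))$ views in expectation, for every $N$. If an adversary places the cameras before the noise is drawn, the worst counts become $\Theta(\log\log N/\log\log\log N)$ and $\Theta(\log N/\log\log N)$ respectively, with probability tending to one.
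\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} photo collections and long videos can supply thousands of observations of one scene point. Triangulation recovers the point from these observations and the known camera poses. In the $\ell_\infty$ formulation~\cite{hs,kh}, one minimises the largest reprojection error. The cost is quasiconvex, and its minimum is determined by a support set of at most four views~\cite{sh}. The computational task is to find those views.

Zhang and Chin~\cite{zc} proposed a simple way to do so: solve the problem on four random views, add the view with the largest error at the current solution, and repeat. The rule is closely related to Kelley's cutting-plane method~\cite{kelley} and to the construction of coresets for enclosing balls by B\u{a}doiu and Clarkson~\cite{bc}. Zhang and Chin showed that $\lceil 2/\epsilon\rceil+3+V$ views give a $(1+\epsilon)$-approximation. Here $V$ counts the iterations in which their progress inequality is unavailable (their Condition~2), and it was assessed empirically. For exact convergence, their bound is $N$ iterations.

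Their experiments were far better than either bound. On synthetic data with Gaussian noise and up to $5000$ views, the reported coreset sizes were at most $12$ and appeared not to depend on $N$. On real data, exact convergence usually took at most ten iterations. Approximation guarantees do not explain this. As $N$ grows, the largest residuals crowd together, so identifying the support set takes ever greater accuracy.

This raises a question. On noisy data, does the coreset have bounded size at \emph{exact} convergence? If it does not, what governs its growth?

\subsection{Contributions}

Under the geometric assumptions of Sec.~\ref{sec:background}, we show that the size is unbounded and determine its order for two standard noise models; see Table~\ref{tab}. For Gaussian noise and regularly distributed cameras, the order is $\log^*N$, the number of times that the logarithm must be applied to $N$ to reach a value at most $1$. Such growth cannot be told apart from a constant in an experiment. For uniform noise on a disc, where $\ell_\infty$ triangulation is a maximum likelihood estimator, the algorithm is asymptotically slower.

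\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
 & Gaussian noise & Uniform noise on a disc\\ \hline
Exact optimum, regular camera law & $\Theta(\log^*N)$ & $\Theta(\log\log N)$\\ \hline
Accuracy $\epsilon$, regular camera law, worst $N$ & $\Theta(\log^*(1/\epsilon))$ & $\Theta(\log\log(1/\epsilon))$\\ \hline
Exact optimum, worst admissible cameras & $\Theta(\log\log N/\log\log\log N)$ & $\Theta(\log N/\log\log N)$\\ \hline
\end{tabular}
\caption{Number of views accumulated by Algorithm~\ref{alg}. The first two rows are expectations (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The third holds with probability tending to one (Theorem~\ref{thm:worst}).}
\label{tab}
\end{table}

Our bounds count every insertion, including those made under Condition~2. For regular camera laws, they therefore give average-case answers to both open questions in~\cite{zc}: the term $V$ can be removed, and the dependence on $\epsilon$ can be greatly reduced. The lower bound in the first row does not need regularity.

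The closest analysis that we know is that of the Chord algorithm by Daskalakis, Diakonikolas and Yannakakis~\cite{ddy}. That algorithm approximates a planar convex curve. Its competitive ratio has order $\log(1/\epsilon)/\log\log(1/\epsilon)$ in the worst case, and $\log\log(1/\epsilon)$ on nearly uniform random inputs. Our rates for uniform noise have the same form. Their analysis tracks a recursion on planar triangles, whereas we treat quasiconvex constraints in space and Gaussian tails.

Clarkson's reweighting method~\cite{clarkson} solves problems of this type in $O(\log N)$ expected passes using subproblems of bounded size, but it is a different algorithm. The statistical accuracy of $\ell_\infty$ estimates under bounded noise is studied in~\cite{sgv,yn}. From Yi and Neykov~\cite{yn} we take the device of sorting the data by noise magnitude, and the covering argument in Lemma~\ref{lem:growth}.

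\section{Background}\label{sec:background}

Place the true scene point at the origin, and let $|\cdot|$ be the Euclidean norm. If $f_P$ is the projection map of a pinhole camera $P$, then
\begin{equation}
\phi_P(x):=f_P(x)-f_P(0)=\frac{Ax}{1+b^Tx},\qquad A\in\R^{2\times3},\quad b\in\R^3 .
\end{equation}
The denominator is the depth of $x$ divided by the depth of the origin. We identify $P$ with $(A,b)\in\R^9$. View $i$ has camera $P_i$ and measurement $f_{P_i}(0)-n_i$. Writing $\phi_i=\phi_{P_i}$, the triangulation problem is
\begin{equation}\label{eq:problem}
\delta^*=\min_{x\in\Omega}F(x),\qquad F(x)=\max_{1\le i\le N}r_i(x),\qquad r_i(x)=|n_i+\phi_i(x)| .
\end{equation}

Fix a constant $L\ge2$. The search region $\Omega$ is compact and convex, and lies between the balls of radii $1/L$ and $L$ about the origin. It ensures that all subproblems have minimisers. Sec.~\ref{sec:region} removes it when the noise is small.

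A \emph{layout} is either a fixed list of $N$ cameras, or a law $\mu$ from which $N$ cameras are drawn independently. It is \emph{admissible} if it satisfies the next two assumptions.

\begin{assumption}[Bounded cameras]\label{as:bounded}
For every camera in the list, or in the support of $\mu$, both singular values of $A$ lie in $[1/L,L]$, and $1/L\le 1+b^Tx\le L$ on $\Omega$.
\end{assumption}

\begin{assumption}[Parallax]\label{as:parallax}
For every unit vector $v$, the mean of $|Av|^2$ over the layout is at least $1/L$.
\end{assumption}

An admissible law is \emph{regular} if it also satisfies the following.

\begin{assumption}[Regularity]\label{as:regular}
Every ball of radius $\zeta\le1$ centred in the support of $\mu$ has measure at least $\zeta^L/L$.
\end{assumption}

Assumption~\ref{as:regular} holds, for large enough $L$, whenever the camera is a Lipschitz function of a parameter whose density on a cube is bounded below. Examples are cameras spread uniformly along a segment, around a circle or through a box. These correspond to Types A, C and B in~\cite{zc}.

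The noise vectors $n_i$ are independent of each other and of the cameras. Either all are Gaussian with mean zero and covariance $\sigma^2I$, or all are uniform on the disc of radius $\sigma$ about zero. In both cases $0<\sigma\le L$. To treat the cases together, define
\begin{equation}
\begin{array}{llll}
\text{Gaussian:}&\gamma=0,&\psi(z)=\ln z,&\Lambda(z)=1+\log^*z,\\[2pt]
\text{uniform:}&\gamma=1,&\psi(z)=z,&\Lambda(z)=\ln\ln(z+15),
\end{array}
\end{equation}
where $\log^*$ uses natural logarithms.

The layout, $\Omega$ and $\sigma$ may depend on $N\ge4$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $L$. Constants without subscripts may change between occurrences. ``With high probability'' means with probability tending to one as $N\to\infty$, uniformly for fixed $L$.

We use two classical properties of random samples.

\begin{property}[Spacings~\cite{renyi}]\label{prop:spacing}
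Let $e_0,e_1,\dots$ be independent standard exponential variables. Let $Z_1\ge\dots\ge Z_N$ be a sorted independent sample, and put $Z_{N+1}=0$. The vector $(Z_j-Z_{j+1})_{j=1}^N$ has the law of $(e_j/j)_{j=1}^N$ for a standard exponential sample. It has the law of $(e_j/(e_0+\dots+e_N))_{j=1}^N$ for a uniform sample from $[0,1]$.
\end{property}

\begin{property}[Random nets~\cite{hw,behw}]\label{prop:net}
Consider a suitably measurable family of sets of VC dimension $d$, and let $m\ge\max(d,8/\eta)$. The probability that $m$ independent samples miss some member of measure greater than $\eta$ is at most $2(2em/d)^d\,2^{-\eta m/2}$.
\end{property}

\section{Coreset Algorithm on Noisy Data}

We state the algorithm in Sec.~\ref{sec:alg} and collect the required facts about the noise in Sec.~\ref{sec:rank}. Secs.~\ref{sec:upper} and~\ref{sec:lower} prove matching bounds for regular laws.

\subsection{Main Operation}\label{sec:alg}

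\begin{algorithm}[h]
\caption{Coreset algorithm of~\cite{zc}, with a stopping certificate.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N$ views and a tolerance $0\le\epsilon\le1$.
\STATE $\cC_1\leftarrow$ four views chosen uniformly at random.
\FOR{$t=1,2,\dots$}
\STATE $(x_t,\delta_t)\leftarrow$ a minimiser and the minimum of $\max_{i\in\cC_t}r_i$ over $\Omega$.
\STATE If $F(x_t)\le(1+\epsilon)\delta_t$, return $\cC_t$ and $x_t$.
\STATE $q_t\leftarrow$ a view with $r_{q_t}(x_t)=F(x_t)$.
\STATE $\cC_{t+1}\leftarrow\cC_t\cup\{q_t\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\epsilon=0$, Algorithm~\ref{alg} is the method of~\cite{zc}, run on $\Omega$ until convergence. For $\epsilon>0$, it follows the same iterates and stops by comparing two bounds on $\delta^*$ instead of using a counter. Since $\delta_t\le\delta^*$, the output satisfies $F(x_t)\le(1+\epsilon)\delta^*$. The solver may choose among minimisers by any measurable rule that depends only on the data in $\cC_t$. Ties for $q_t$ are broken by input order.

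Let $T_\epsilon$ be the number of insertions. The algorithm makes $T_\epsilon+1$ passes over the data and returns $T_\epsilon+4$ views. No view is inserted twice, so $T_\epsilon\le T_0\le N-4$.

\subsection{Ranking the Views by Noise}\label{sec:rank}

For the analysis, renumber the views so that
\[
n_i=\rho_i\omega_i,\qquad |\omega_i|=1,\qquad \rho_1>\rho_2>\dots>\rho_N>0 .
\]
We call $i$ the \emph{rank} of the view and $(P_i,\omega_i)$ its \emph{mark}. The marks are independent of the sorted magnitudes. For a camera law they are independent, and their common law $\nu$ is the product of $\mu$ and the uniform law on the circle. For a list, the cameras appear in uniformly random order.

By Assumption~\ref{as:bounded}, there is a constant $C_0$ such that every $\phi_i$ is $C_0$-Lipschitz on $\Omega$. We will repeatedly use
\begin{gather}
|r_i(x)-r_i(x')|\le C_0|x-x'|,\qquad r_i(0)=\rho_i,\label{eq:lip}\\
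\rho_i+\omega_i^T\phi_i(x)\le r_i(x)\le\rho_i+|\phi_i(x)|,\label{eq:tri}\\
r_i(x_t)\le\delta_t\le F(0)=\rho_1\quad\text{for } i\in\cC_t.\label{eq:feas}
\end{gather}

The first lemma describes the gaps between noise magnitudes in a suitable unit $s$.

\begin{lemma}\label{lem:gap}
There are random variables $s>0$ and $K_1\in\{3,4,\dots\}$, determined by the magnitudes and independent auxiliary randomness, with $\Pr(K_1>k)\le Ck^{-2}$ and the following properties. Put $g_k=(\rho_1-\rho_k)/s$. If $K_1\le k\le N$, then
\begin{gather}
\psi(k)/2\le g_k\le8\psi(k),\label{eq:gap}\\
g_{2k}-g_k\ge k^\gamma/4\quad\text{provided } 2k\le N,\label{eq:double}\\
\psi(N)\le\rho_1/s\le16\psi(N),\qquad s\le L\psi(N)^{-1/2}.\label{eq:unit}
\end{gather}
\end{lemma}
\begin{proof}
In the Gaussian case $|n_i|^2/(2\sigma^2)$ is standard exponential. In the uniform case $|n_i|^2/\sigma^2$ is uniform on $[0,1]$. With $\rho_{N+1}=0$, Property~\ref{prop:spacing} lets us write
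\[
\rho_j^2-\rho_{j+1}^2=2s\rho_1\,j^{\gamma-1}e_j\qquad(1\le j\le N).
\]
Here $s=\sigma^2/\rho_1$ in the Gaussian case, and $s=\sigma^2/(2\rho_1(e_0+\dots+e_N))$ in the uniform case. For every $k\ge1$, let $\Gamma_k=\sum_{1\le j<k}j^{\gamma-1}e_j$. Then, for $k<l\le N$,
\[
g_l-g_k=\frac{2\rho_1(\Gamma_l-\Gamma_k)}{\rho_k+\rho_l}\ge\Gamma_l-\Gamma_k,\qquad
\Gamma_k\le g_k\le2\Gamma_k,\qquad \rho_1/s=2\Gamma_{N+1},
\]
and the middle bounds also hold for $k=N$.

For a given $k$, the inequalities
\[
\psi(k)/2\le\Gamma_k\le4\psi(k),\qquad \sum_{k\le j<2k}e_j\ge k/2
\]
fail with probability at most $Ck^{-3}$. For unweighted sums this follows from Chernoff's bound. When $\gamma=0$, the variable $\Gamma_k$ has the law of a maximum of $k-1$ exponentials, so its two failure probabilities are at most $(1-k^{-1/2})^{k-1}$ and $k^{-3}$.

Let $K_1\ge3$ be the least integer from which these inequalities always hold. A union bound gives its tail, and \eqref{eq:gap}, \eqref{eq:double} and the first part of \eqref{eq:unit} follow. Finally, $s^2=\sigma^2s/\rho_1\le L^2/\psi(N)$ in the Gaussian case, and $s\le\rho_1/N\le L/N$ in the uniform case.
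\end{proof}

Next, a few of the noisiest views already force $F$ to grow in every direction.

\begin{lemma}\label{lem:growth}
For any admissible layout, there are a constant $c_0$ and a random integer $K_2$, with $\Pr(K_2>k)\le Ce^{-ck}$, such that
\begin{equation}\label{eq:growth}
F(x)\ge\rho_k+2c_0|x|\qquad\text{for all }x\in\Omega\text{ and }K_2\le k\le N .
\end{equation}
For a law, we also have $\nu\{\omega^T\phi_P(x)\ge2c_0|x|\}\ge p_0:=1/(6L^3)$ for every $x\in\Omega$.
\end{lemma}
\begin{proof}
Fix a unit vector $v$. By Assumptions~\ref{as:bounded} and~\ref{as:parallax}, a fraction at least $1/(2L^3)$ of the layout has $|Av|^2\ge1/(2L)$. A uniform direction is within $60^\circ$ of $Av$ with probability $1/3$. Thus a random mark satisfies $\omega^TAv\ge\kappa:=(8L)^{-1/2}$ with probability at least $p_0$. Set $c_0=\kappa/(4L)$. The last assertion follows.

The probability that none of the first $k\le N$ marks satisfies $\omega^TAv\ge\kappa$ is at most $(1-p_0)^k$. For a list this is Maclaurin's inequality: the mean product of $k$ distinct entries of a nonnegative list is at most the $k$th power of the mean entry. Take a union bound over a $\kappa/(2L)$-net of the unit sphere. Except with probability $Ce^{-ck}$, every unit $v$ has an $i\le k$ with $\omega_i^TA_iv\ge\kappa/2$.

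Let $K_2$ be the least $k$ for which this holds, or $N+1$ if there is none. For $x=|x|v\in\Omega$, the corresponding view has $\omega_i^T\phi_i(x)\ge2c_0|x|$. Now apply \eqref{eq:tri}.
\end{proof}

For a camera law, a \emph{test set} is a set of marks of the form
\[
\{\omega^T\phi_P(x)\ge\tau\}\quad\text{or}\quad\{|\rho\omega+\phi_P(x)|>\tau\},\qquad x\in\Omega,\quad \rho,\tau\in\R .
\]
A collection of marks is \emph{$k$-rich} if it meets every test set of $\nu$-measure at least $k^{-1/2}$.

\begin{lemma}\label{lem:rich}
A collection of $k-1$ independent marks is $k$-rich except with probability $Ce^{-c\sqrt k}$.
\end{lemma}
\begin{proof}
After clearing the positive denominator and squaring where necessary, each test set is defined by one polynomial inequality of degree at most four in the eleven coordinates of the mark. These polynomials lie in a fixed finite-dimensional vector space, so the VC dimension is bounded. Apply Property~\ref{prop:net} with $\eta=k^{-1/2}/2$.
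\end{proof}

Let $K_3$ be the least positive integer such that the first $k$ marks are $k$-rich whenever $K_3\le k\le N$. Put $K=\max(K_1,K_2,K_3)$, omitting $K_3$ for a list. Then
\begin{equation}\label{eq:K}
\Pr(K>k)\le Ck^{-2},\qquad \E K\le C .
\end{equation}
All our upper bounds are deterministic in terms of $K$.

\subsection{Convergence and Size of the Coreset}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let the cameras be drawn from a regular law. For all $N\ge4$ and $0\le\epsilon\le1$, with $1/0=\infty$,
\[
\E T_\epsilon\le C\Lambda\big(\min(N,1/\epsilon)\big).
\]
Moreover, $T_0\le C\Lambda(N)$ with high probability.
\end{theorem}

Intuitively, inserting a view of rank $k$ confines later estimates in a similar direction to within $O(s\psi(k))$ of the origin. At that distance, only a view of much smaller rank can have the largest residual. We establish these two facts and then iterate them.

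We may assume $K\le N$, since otherwise $T_0\le K$. Let $0<\eta\le\eta_0$, where $\eta_0\le1/2$ is a sufficiently small constant. Call an iteration that inserts a view
\begin{itemize}
\item \emph{near} if $|x_t|\le sg_K/c_0$;
\item \emph{far} if it is not near and $|x_t|>\eta\min(\rho_1,1)$;
\item \emph{intermediate} otherwise.
\end{itemize}
By \eqref{eq:growth}, every far or intermediate iteration satisfies
\begin{equation}\label{eq:margin}
r_{q_t}(x_t)=F(x_t)\ge\rho_1+c_0|x_t| .
\end{equation}
Partition the unit sphere into $O(1)$ pieces of diameter at most $c_0/(2L^2)$, and call the cones over them \emph{sectors}. The next two lemmata hold for every admissible layout.

\begin{lemma}\label{lem:far}
There are $O(\ln(1/\eta))$ far iterations.
\end{lemma}
\begin{proof}
Let $t<t'$ be far, and put $q=q_t$. By \eqref{eq:feas} and \eqref{eq:margin}, we have $r_q(x_t)-r_q(x_{t'})\ge c_0|x_t|$. Hence $|x_t-x_{t'}|\ge(c_0/C_0)|x_t|$. By the usual packing argument, each shell $R<|x|\le2R$ contains $O(1)$ far iterates.

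Suppose that $x_t$ and $x_{t'}$ also share a sector, and let $v,v'$ be their directions. By \eqref{eq:tri} and \eqref{eq:margin}, $|\phi_q(x_t)|\ge c_0|x_t|$. Therefore $|A_qv|\ge c_0/L$ and $|A_qv'|\ge c_0/(2L)$. It follows that
\[
\frac{c_0}{2L^2}|x_{t'}|\le|\phi_q(x_{t'})|\le r_q(x_{t'})+\rho_q\le2\rho_1 .
\]
Also $|x_{t'}|\le L$. Thus all far iterates, except the first in each sector, have norm at most $C\min(\rho_1,1)$. They occupy $O(\ln(1/\eta))$ shells.
\end{proof}

\begin{lemma}\label{lem:sector}
Let $t$ be intermediate, and put $q=q_t$ and $a_q=A_q^T\omega_q$. Then
\begin{equation}\label{eq:linear}
|r_q(x)-\rho_q-a_q^Tx|\le C\eta|x|\qquad\text{for }x\in\Omega\text{ with }|x|\le\eta\min(\rho_1,1).
\end{equation}
Every later intermediate iterate $x_{t'}$ in the sector of $x_t$ satisfies $|x_{t'}|\le2sg_q/c_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:lip} and \eqref{eq:margin}, $\rho_q\ge\rho_1-C_0|x_t|\ge\rho_1/2$. The inequality $r_q\le(r_q^2+\rho_q^2)/(2\rho_q)$ gives
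\[
0\le r_q(x)-\rho_q-\omega_q^T\phi_q(x)\le|\phi_q(x)|^2/(2\rho_q).
\]
Since $|\phi_q(x)-A_qx|\le C|x|^2$, we obtain \eqref{eq:linear}.

Let $v,v'$ be the directions of $x_t,x_{t'}$. By \eqref{eq:margin} and \eqref{eq:linear}, $a_q^Tv\ge c_0-C\eta$. As $|a_q|\le L$, this gives $a_q^Tv'\ge3c_0/4-C\eta$. For small $\eta_0$, \eqref{eq:feas} and \eqref{eq:linear} now yield
\[
\rho_1\ge r_q(x_{t'})\ge\rho_q+c_0|x_{t'}|/2 .\qedhere
\]
\end{proof}

Regularity enters only through the following result. Put $\beta=1/(2L+2)$ and $p=1/(\beta+\gamma)$. Note that $p>1/2$ for both noise models, and that $p<1$ for uniform noise.

\begin{lemma}\label{lem:rank}
For a regular law and any $x\in\Omega$, a view with the largest residual at $x$ has rank at most $C\max\big(K,(|x|/s)^p\big)$.
\end{lemma}
\begin{proof}
Let $q$ be this rank, and let $k=\lceil C_1\max(K,(|x|/s)^p)\rceil$ for a large constant $C_1$. We show that $q\le2k$. We may assume $2k\le N$ and $x\ne0$.

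Let $H$ be the maximum of $|\phi_P(x)|$ on the support of $\mu$. Choose a camera $P^\circ$ in the support and a unit vector $\omega^\circ$ with $\phi_{P^\circ}(x)=H\omega^\circ$. Assumption~\ref{as:bounded} gives
\[
|\phi_P(x)-\phi_{P^\circ}(x)|\le C|P-P^\circ|\,|x| .
\]
Thus, for $\zeta\le1$, the marks with $|P-P^\circ|\le\zeta$ and $|\omega-\omega^\circ|\le\zeta$ lie in the test set $\{\omega^T\phi_P(x)\ge H-C\zeta|x|\}$. By Assumption~\ref{as:regular}, they have measure at least $\zeta^{L+1}/(\pi L)$.

Choose $\zeta$ so that this last quantity equals $k^{-1/2}$. Then $\zeta\le Ck^{-\beta}\le1$ for large $C_1$. Since the first $k$ marks are $k$-rich, \eqref{eq:tri} gives
\[
\rho_q+H\ge F(x)\ge\rho_k+H-Ck^{-\beta}|x| .
\]
For large $C_1$, the choice of $k$ and \eqref{eq:double} imply
\[
g_q\le g_k+Ck^{-\beta}|x|/s<g_k+k^\gamma/4\le g_{2k}.
\]
Hence $q<2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
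Take $\eta=\eta_0$, so that there are $O(1)$ far iterations. Since $\psi(K)^p\le CK$, Lemma~\ref{lem:rank} and \eqref{eq:gap} show that near iterations insert ranks at most $CK$. There are thus at most $CK$ of them.

Let $t<t'$ be intermediate iterations in one sector. Since $g_{q_t}\le8\psi(\max(K,q_t))$, Lemmata~\ref{lem:sector} and~\ref{lem:rank} give
\begin{equation}
q_{t'}\le C_2\max\big(K,\psi(q_t)^p\big).
\end{equation}
Choose a large constant $C_3\ge C_2$. At most $C_3K$ insertions have rank at most $C_3K$. In each sector, the remaining intermediate insertions form a sequence of ranks that starts at most at $N$ and obeys $q'\le C_2\psi(q)^p$. For Gaussian noise, two steps take $q$ below $\ln q$. For uniform noise, one step takes $q$ below $q^{(1+p)/2}$. Each sequence therefore has length $O(\Lambda(N))$, and
\begin{equation}\label{eq:exact}
T_0\le C\big(K+\Lambda(N)\big).
\end{equation}
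With \eqref{eq:K}, this proves both assertions about $T_0$.

For $\epsilon>0$, it remains to show that $T_\epsilon\le C(K+\Lambda(1/\epsilon))$. If $K>\psi(N)^{1/2}$, then $\Lambda(N)\le CK$ and \eqref{eq:exact} suffices. Suppose that $K\le\psi(N)^{1/2}$, and again let $t<t'$ be intermediate in one sector. By \eqref{eq:unit}, $|x_t|/s\le16\psi(N)$. Lemma~\ref{lem:rank} gives $q_t\le C\psi(N)^p$, and then \eqref{eq:gap} gives $g_{q_t}\le C\psi(N)^{1-c_1}$ for a constant $c_1>0$. Using \eqref{eq:lip}, \eqref{eq:feas} and Lemma~\ref{lem:sector},
\[
F(x_{t'})-\delta_{t'}\le sg_{q_t}+2C_0|x_{t'}|\le Csg_{q_t}\le C_4\psi(N)^{-c_1}F(x_{t'}).
\]
The last step uses $s\psi(N)\le\rho_1\le F(x_{t'})$.

If $C_4\psi(N)^{-c_1}\le\epsilon/2$, the algorithm would have stopped at $t'$ without an insertion. In that case each sector has at most one intermediate iteration, and $T_\epsilon\le CK$. Otherwise $\psi(N)\le(2C_4/\epsilon)^{1/c_1}$. Then $\Lambda(N)\le C\Lambda(1/\epsilon)$, and \eqref{eq:exact} again suffices.
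\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let the cameras be drawn from any admissible law. With high probability,
\[
T_\epsilon\ge\lfloor\Lambda(N)/3\rfloor\qquad\text{for all }0\le\epsilon\le1/\psi(N).
\]
\end{theorem}

For a regular law, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\E T_0=\Theta(\Lambda(N))$. Taking $N=\lfloor1/\epsilon\rfloor$, they also give $\sup_N\E T_\epsilon=\Theta(\Lambda(1/\epsilon))$ as $\epsilon\to0$.

The difficulty is that neither $|x_t|$ nor the inserted rank need decrease gradually. Noise vectors of similar length can balance, placing $x_t$ very close to the origin, and the algorithm may then insert the view of rank one. However, that view is much noisier than the rest of the coreset, so it pulls the next estimate away again. We therefore measure progress by the \emph{second} smallest rank. Let $i_t<j_t$ be the two smallest ranks in $\cC_t$.

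\begin{lemma}\label{lem:second}
There is a constant $c_2$ such that, at every iteration,
\[
|x_t|\ge c_2\min(\rho_{i_t}-\rho_{j_t},1),\qquad \rho_1-\delta_t\ge c_2\min(\rho_1-\rho_{j_t},1).
\]
\end{lemma}
\begin{proof}
Write $i=i_t$ and $j=j_t$. Choose $v$ with $A_iv=-\omega_i$ and $|v|\le L$. Put
\[
\lambda=\frac{\min(\rho_i-\rho_j,1)}{L^2+C_0L},\qquad x=\lambda v .
\]
Then $|x|\le1/L$, so $x\in\Omega$. Moreover, $\phi_i(x)=-\lambda'\omega_i$ with $\lambda/L\le\lambda'\le L\lambda\le\rho_i$. Thus $r_i(x)\le\rho_i-\lambda/L$. Every other view in $\cC_t$ has residual at most $\rho_j+C_0L\lambda\le\rho_i-\lambda$. Consequently
\[
r_i(x_t)\le\delta_t\le\rho_i-\lambda/L .
\]
The first claim follows from \eqref{eq:lip}. The second follows from $\rho_1-\delta_t\ge(\rho_1-\rho_i)+\lambda/L$.
\end{proof}

Fix a sufficiently large constant $C_5$. A \emph{ladder} of length $M$ consists of integers $J_0<\dots<J_M$ and reals $Y_0,\dots,Y_{M-1}$ such that
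\begin{equation}\label{eq:ladder}
\psi(J_m)\le Y_m\le\psi(J_{m+1})/C_5\quad(0\le m<M),\qquad \psi(J_M)\le\psi(N)^{1/3}.
\end{equation}

\begin{lemma}\label{lem:ladder}
Let $N$ be sufficiently large. Suppose that, for a given ladder and the run with $\epsilon=0$,
\begin{itemize}
\item[(a)] $K\le J_0$, and $\cC_1$ contains no rank at most $J_M$;
\item[(b)] for each $m<M$, no iteration $t\le M$ with $|x_t|\ge sY_m$ inserts a rank at most $J_m$.
\end{itemize}
Then $T_\epsilon\ge M$ for all $0\le\epsilon\le1/\psi(N)$. For deterministic ladders with $J_0\to\infty$, condition (a) holds with high probability.
\end{lemma}
\begin{proof}
By \eqref{eq:unit} and \eqref{eq:ladder}, $s\psi(J_M)\le1$. We show by induction that each iteration $t\le M$ is reached with $j_t>J_{m+1}$, where $m=M-t$, and inserts a view. The inequality holds at $t=1$ by (a).

Suppose that it holds at $t$. Lemma~\ref{lem:second} and \eqref{eq:gap} give
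\[
\rho_1-\delta_t\ge c_2s\psi(J_{m+1})/2\ge c_2C_5s\psi(K)/2 .
\]
If the algorithm stopped, then \eqref{eq:growth} and \eqref{eq:unit} would give $\delta_t\ge F(x_t)-\epsilon\rho_1\ge\rho_K-16s$. This would imply $\rho_1-\delta_t\le24s\psi(K)$, which is impossible for large $C_5$. So a view is inserted.

If $i_t>J_m$, then $\cC_{t+1}$ contains at most one rank at most $J_m$. If $i_t\le J_m$, then
\[
\rho_{i_t}-\rho_{j_t}\ge s\big(\psi(J_{m+1})/2-8\psi(J_m)\big)\ge s\psi(J_{m+1})/4 .
\]
Lemma~\ref{lem:second} gives $|x_t|\ge sY_m$, so $q_t>J_m$ by (b). In both cases $j_{t+1}>J_m$, which completes the induction.

Finally, (a) fails with probability at most $CJ_0^{-2}+4J_M/N$, and $J_M=o(N)$ by \eqref{eq:ladder}.
\end{proof}

It remains to show that a distant estimate is unlikely to select one of the noisiest views by chance. The estimate depends on the data, so we use a leave-one-out argument.

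\begin{lemma}\label{lem:luck}
Consider the run with $\epsilon=0$ for an admissible law, and a positive integer $J$ with $J^{12}\le\psi(N)$. The probability that $K_1\le J$ and some iteration $t\le J$ with $|x_t|\ge sJ^{12}$ inserts a rank at most $J$ is at most $C/J$.
\end{lemma}
\begin{proof}
We may assume that $J$ is large. Condition on the magnitudes with their input labels, and on $s$, $K_1$ and $\cC_1$, with $K_1\le J$. The marks remain independent with law $\nu$. Put $k=J^6$ and $\Delta=\rho_1-\rho_k$. Lemma~\ref{lem:gap} gives $\Delta\le8sk$ and $\rho_1\ge sk^2$.

Fix $t\le J$ and a rank $j\le J$ outside $\cC_1$. Run the algorithm with view $j$ deleted, and let $x$ be its $t$th iterate, if there is one. If the original run inserts $j$ at time $t$, then the two runs agree until that time. In that event $x=x_t$ and $r_j(x)=F(x)$.

Condition also on all marks other than the $j$th. This determines $x$. By Lemma~\ref{lem:rich}, the other $k-1$ marks of rank at most $k$ are $k$-rich, except with probability $Ce^{-c\sqrt k}$. Assume that they are, and that $|x|\ge sk^2$. Define
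\[
S(P,\omega)=|\rho_1\omega+\phi_P(x)|,\qquad \tau=\max_{i\le k,\ i\ne j}S(P_i,\omega_i).
\]
For $i\le k$ we have $|r_i(x)-S(P_i,\omega_i)|\le\Delta$. Thus $r_j(x)=F(x)$ requires $S(P_j,\omega_j)\ge\tau-2\Delta$. Richness gives $\nu\{S>\tau\}<k^{-1/2}$. Since $k^{-1/2}\le p_0$, richness and the last assertion of Lemma~\ref{lem:growth} also give $\tau\ge\rho_1+2c_0|x|$.

We now bound the measure of the window $\tau-2\Delta\le S\le\tau$. Fix a camera $P$ for which the window is nonempty, and put $h=|\phi_P(x)|$. Then $h\ge2c_0|x|-2\Delta\ge c_0sk^2$. For a uniform angle $\theta$,
\[
S^2=\rho_1^2+h^2+2\rho_1h\cos\theta,\qquad S\le\rho_1+h .
\]
The window therefore confines $\cos\theta$ to an interval of length at most $2\Delta(1/\rho_1+1/h)\le C/k$. The cosine of a uniform angle lies in a given interval of length $a$ with probability at most $\sqrt a$. So the window has measure at most $Ck^{-1/2}$.

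The pair $(t,j)$ thus contributes probability at most $CJ^{-3}$. Summing over at most $J^2$ pairs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\lfloor\Lambda(N)/3\rfloor$ and $J_0=\lceil\Lambda(N)\rceil$. Put $Y_m=J_m^{12}$, and let $J_{m+1}$ be the least integer with $\psi(J_{m+1})\ge J_m^{13}$. The first condition in \eqref{eq:ladder} holds for large $N$. We check the second.

For Gaussian noise, $J_{m+1}\le\exp(\exp J_m)$. Hence $\log^*J_M\le\log^*J_0+2M\le\log^*N-2$ for large $N$, which gives $J_M\le\ln N$. For uniform noise, $\ln J_M=13^M\ln J_0=o(\ln N)$, because $13<e^3$. In both cases we have a ladder.

Condition (a) of Lemma~\ref{lem:ladder} holds with high probability. For $m<M$ we have $M\le J_m$ and $J_m^{12}\le\psi(N)$. By Lemma~\ref{lem:luck}, the probability that (a) holds and (b) fails is at most $\sum_{m<M}C/J_m\le C/J_0$. This tends to zero.
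\end{proof}

\section{Arbitrary Camera Layouts}

Real cameras need not resemble a sample from a regular law. For instance, a collection may contain many distant photographs and a few close ones. Random noise still gives fast convergence, but the rate can change.

\begin{theorem}\label{thm:worst}
Let $w=\lceil\ln\psi(N)\rceil$.
\begin{enumerate}
\item For every admissible layout, $T_0\le Cw/\ln w$ with high probability.
\item Let $L\ge20$ and let $\Omega$ be the unit ball. There are admissible lists of $N$ cameras, all with the same intrinsic parameters, for which $T_0\ge\lfloor w/(20\ln w)\rfloor$ with high probability.
\end{enumerate}
\end{theorem}

\subsection{Proof of the Upper Bound}

Let $N$ be large, assume $K\le N$, and classify the iterations as in Sec.~\ref{sec:upper} with $\eta=w^{-1/4}$. By Lemma~\ref{lem:far}, there are $O(\ln w)$ far iterations.

At a near iteration, $r_{q_t}(x_t)\ge r_1(x_t)$ and \eqref{eq:lip} give $g_{q_t}\le2C_0|x_t|/s\le Cg_K$. By \eqref{eq:gap}, $q_t\le K^C$. There are thus at most $K^C$ near iterations, and $K^C\le\sqrt w$ with high probability by \eqref{eq:K}.

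Partition the ball of radius $L$ into $O(\eta^{-3})$ cells of diameter at most $\eta$. Assign each intermediate iteration $t$ to the cell containing $a_{q_t}$, and set aside the last iteration in each cell. This sets aside $O(w^{3/4})$ iterations.

Each remaining iteration $t$ has a later intermediate iteration $t'$ in its cell. Write $q=q_t$ and $q'=q_{t'}$. By \eqref{eq:linear},
\[
\big|r_{q'}(x)-r_q(x)-(\rho_{q'}-\rho_q)\big|\le C\eta|x|\qquad\text{for }x\in\{x_t,x_{t'}\}.
\]
The difference $r_{q'}-r_q$ is nonpositive at $x_t$, by the choice of $q$. It is at least $c_0|x_{t'}|$ at $x_{t'}$, by \eqref{eq:feas} and \eqref{eq:margin}. Hence
\[
c_0|x_{t'}|/2\le\rho_{q'}-\rho_q\le C\eta|x_t| .
\]
Also $\rho_1-\rho_{q'}\le C_0|x_{t'}|$, by \eqref{eq:lip} and \eqref{eq:margin}. Together these inequalities give $sg_q\le C\eta|x_t|$.

By Lemma~\ref{lem:sector}, every later intermediate iterate in the sector of $x_t$ has norm at most $C\eta|x_t|$. All intermediate norms lie between $s/(2c_0)$ and $16s\psi(N)$, by \eqref{eq:gap} and \eqref{eq:unit}. Each sector therefore contains at most
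\[
1+\frac{\ln(C\psi(N))}{\ln(1/(C\eta))}=O(w/\ln w)
\]
of the remaining iterations. This proves the first assertion.\qed

\subsection{A Slow Layout}

We place cameras of unit focal length on two perpendicular rails, each camera pointing at the origin. A camera at distance $d\in[2,3]$ has
\[
\phi(x)=\frac{\Pi x}{d+z},
\]
where $z$ is the coordinate of $x$ along the viewing direction and $\Pi x$ consists of the other two coordinates. Assumption~\ref{as:bounded} holds. The two rails satisfy $|\Pi_1x|^2+|\Pi_2x|^2\ge|x|^2$, so Assumption~\ref{as:parallax} holds whenever each rail carries at least $45\%$ of the layout.

Let $N$ be large and put $M=\lfloor w/(20\ln w)\rfloor$. Let $J_m$ be the least integer with $\psi(J_m)\ge w^{6m+6}$, and set
\[
Y_m=w^{6m+11},\qquad k_m=w^4J_m .
\]
Since $\psi(J_M)\le2w^6e^{0.3w}\le\psi(N)^{1/3}$, the $J_m$ and $Y_m$ form a ladder. For $m<M$ we also have $\psi(k_m)\le w^{6m+10}$ and $k_m\le J_{m+1}\le N$.

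On each rail, station $m\in\{-1,0,\dots,M-1\}$ is at distance $3-(m+1)/M$. First draw the cameras independently. Choose the rail uniformly. Choose station $m\ge0$ with probability $1/(w^2J_m)$, and station $-1$ with the remaining probability. Thus closer stations are much rarer.

Divide the circle of noise directions into $7w$ equal arcs, each shorter than $1/w$. The following statements hold with high probability, simultaneously for all $0\le m<M$:
\begin{itemize}
\item[(i)] no view at station $m$ has rank at most $J_m$;
\item[(ii)] for each rail and each arc, station $m$ on that rail has a view of rank at most $k_m$ with its noise direction in that arc.
\end{itemize}
Indeed, the total failure probabilities are at most $M/w^2$ and $14wMe^{-w/14}$. Assume (i), (ii) and condition (a) of Lemma~\ref{lem:ladder}.

Let $H_m(x)$ be the larger of the two values of $|\phi(x)|$ at station $m$. Since $1\le d+z\le4$,
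\[
H_{m-1}(x)\ge|x|/6,\qquad H_m(x)\ge\Big(1+\frac1{4M}\Big)H_{m-1}(x).
\]
By (ii), \eqref{eq:tri} and \eqref{eq:gap},
\begin{align*}
F(x)&\ge\rho_1-8sw^{6m+10}+(1-w^{-2})H_m(x)\\
&\ge\rho_1+H_{m-1}(x)+\frac{|x|}{48M}-8sw^{6m+10}.
\end{align*}
If $|x|\ge sY_m$, this exceeds $\rho_1+H_{m-1}(x)$, because $M=o(w)$. By \eqref{eq:tri}, no view at a station with index less than $m$ has so large a residual. The selected view therefore has station index at least $m$, and by (i) its rank exceeds $J_m$. This is condition (b) of Lemma~\ref{lem:ladder}, so $T_0\ge M$ with high probability.

The sampled list is admissible with high probability. By averaging over it, there is a fixed admissible list for which the conditional probability of $T_0\ge M$ tends to one. This proves the second assertion.\qed

\section{Extensions}

\subsection{Removing the Search Region}\label{sec:region}

The subproblems in~\cite{zc} are constrained only by cheirality, which requires the point to lie in front of the cameras. Fix $\Omega$ and an admissible law under which two independent cameras almost surely have different lines of sight to the origin. Suppose that $\sigma\sqrt{\ln N}\to0$ for Gaussian noise, or that $\sigma\to0$ for uniform noise. Then $\rho_1\to0$ in probability.

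Let $A,A'$ belong to two of the initial cameras. Their kernels differ, so
\[
\chi=\min_{|v|=1}\max(|Av|,|A'v|)>0
\]
almost surely, and the law of $\chi$ does not depend on $N$. A point in front of both cameras, with both residuals at most $\rho_1$, satisfies $\chi|x|\le2\rho_1(1+L|x|)$. If $\rho_1\le\chi/(4L)$, this forces $|x|\le1/L$.

Every subproblem contains these two views and has value at most $\rho_1$. Hence, with probability tending to one, all subproblems have the same minimisers with or without $\Omega$. For a regular law in this regime, the original algorithm of~\cite{zc} therefore converges after $\Theta(\Lambda(N))$ insertions, with probability tending to one.

\subsection{Smallest Enclosing Circles}

The proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} use the dimension of $x$ only in covering numbers and in the VC dimension. They apply unchanged to $x\in\R^d$ and $A\in\R^{2\times d}$ for any fixed $d\ge2$, with constants that also depend on $d$.

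For $d=2$, $A=I$ and $b=0$, Algorithm~\ref{alg} is the farthest-point coreset construction of~\cite{bc}, started from four points. This algorithm is scale invariant, and its centres lie in the convex hull of the data. We may thus take $\sigma$ so small that $\Pr(\rho_1>1/L)\le1/N$, in which case $\Omega$ changes the expected count by at most one. The exact smallest enclosing circle of $N$ independent points therefore takes $\Theta(\log^*N)$ expected insertions for isotropic Gaussian points, and $\Theta(\log\log N)$ for points uniform in a disc.

\section{Conclusions and Open Questions}

Under our geometric assumptions, the coreset accumulated by the algorithm of Zhang and Chin grows without bound for every camera law. For regular laws and Gaussian noise, it grows only like $\log^*N$. This is consistent with the apparently constant sizes in their experiments. Our results give orders of growth with unoptimised constants, so they do not predict the particular sizes observed.

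Several questions remain:
\begin{itemize}
\item Does $\E T_0/\log^*N$ converge for a fixed regular law under Gaussian noise? If so, how does the limit depend on the camera geometry?
\item What are the rates in the presence of outliers? One gross outlier can move the optimum away from the true point, about which our analysis is centred.
\item What happens when the parallax vanishes as $N$ grows, as it may under nearly forward motion?
\end{itemize}

\end{document}
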